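# Adaptive Estimation of Smooth Multivariate Functions over Spectral Majorants

Claude

*Autonomous unpublished manuscript*

**Abstract**

A function on $\mathbb R^d$, $d\ge2$, is to be estimated at a point in Gaussian white noise of intensity $\varepsilon$. Lepski and Levit treated functions whose spectrum is essentially confined to an unknown parallelepiped of unknown volume $S$. They introduced unions of parallelepipeds, the *spectral majorants*, as a device for comparing estimators. We ask what adaptation costs when the spectrum is itself an unknown majorant.

The familiar factor $\log S$ turns out not to be universal. For unions of coordinate boxes, the optimal squared error under the loss $|\cdot|^p$ is asymptotically $C_d(p)\,\varepsilon^2S\log^{d/2}S$. We characterize the exact constant by an extremal problem and show that one estimator attains it for all large $S$. The plane is critical: the factor is still $\log S$, but $C_2(p)$ exceeds the one-dimensional value $p$. For $d\ge3$ the constant is exactly proportional to $\sqrt p$. When the parallelepipeds may be oriented arbitrarily, the price is polynomial: the optimal squared error has order $\varepsilon^2S^{2d/(d+1)}\log^{1/(d+1)}S$.

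*AMS 2020 subject classifications.* Primary 62G05, 62G20; secondary 62C20.
*Key words:* adaptive estimation, exact constants, spectral majorants, hyperbolic cross.

## 1 Introduction

This paper takes up a question suggested by the method of Lepski and Levit [14]. As in their work, one observes

$$dV(\mathbf y)=f(\mathbf y)\,d\mathbf y+\varepsilon\,dW(\mathbf y),\qquad \mathbf y\in\mathbb R^d,\tag{1.1}$$

where $W$ is a Brownian sheet, and estimates a single value $f(\mathbf x)$ under the loss $|\cdot|^p$.

If the Fourier transform of $f$ is negligible outside a known window of volume $S$, a low-pass filter has squared error of order $\varepsilon^2S$. For an unknown interval on the line this becomes $p\,\varepsilon^2S\log S$ [13]. For an unknown parallelepiped, [14] arrives at $(p+2(d-1))\,\varepsilon^2S\log S$. Since two parallelepipeds need not be nested, the procedure of [14] compares them through their union, the spectral majorant. Such unions are never themselves candidates for the spectrum.

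Yet they are natural candidates. Suppose one knows only that $|\hat f|$ is bounded by an envelope which decreases in each $|t_i|$. On the line, the level sets of the envelope are intervals. In higher dimensions they are arbitrary unions of centered boxes. The difference is substantial. For the envelope $\exp(-\prod(1+|t_i|))$, a box with negligible bias has volume of order at least $\log^d(1/\varepsilon)$. A union of boxes needs only $\log(1/\varepsilon)(\log\log(1/\varepsilon))^{d-1}$.

What, then, is the price of adapting to all spectral majorants? The table gives the optimal squared errors, in units of $\varepsilon^2$.

| Windows of volume $S$ | $S$ known (order) | $S$ unknown |
|---|---|---|
| unions of coordinate boxes | $S\log^{(d-1)/2}S$ | $C_d(p)\,S\log^{d/2}S$ (exact) |
| unions of arbitrary parallelepipeds | $S^{2d/(d+1)}$ | $S^{2d/(d+1)}\log^{1/(d+1)}S$ (order) |

The main result is the exact asymptotics in the first row. The constant is the value of an extremal problem that involves neither $S$ nor $\varepsilon$; we do not have a closed form for it.

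The exponent $d/2$ arises as follows. There are about $n\asymp\log^{d-1}S$ nearly disjoint boxes of a given volume $v$ close to $S$. An adaptive estimator has to accept $f=0$ at a significance level $e^{-x}$ with $x\asymp\log S$. At this level it cannot notice $\sqrt{nx}$ randomly chosen boxes, each carrying a signal of one standard deviation. If $v=S/\sqrt{nx}$, these boxes fit into volume $S$ and contribute $\varepsilon(S\sqrt{nx})^{1/2}$ to $f(\mathbf x)$.

The need to pay for pointwise adaptation was discovered by Lepski [12]; see also Brown and Low [1]. Exact constants for scales with finitely many parameters were found by Lepski and Spokoiny [15], by Klemelä and Tsybakov [11], and in [13], [14]. An unknown orientation also costs a logarithm in the recent lower bounds of Serdyukova [17]. Goldenshluger and Lepski [7] select from very general families of kernels by means of a uniform bound on the stochastic errors. Such a bound cannot give the first row of the table when $d\ge3$ (Remark 3.1).

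The closest relatives of our rates concern the sum of a sparse vector: Cai and Low [2], Collier, Comminges and Tsybakov [3], the adaptive theory of Collier, Comminges, Tsybakov and Verzelen [4], and the extension to weighted sums by Xie and Huang [18]. The critical number $\sqrt{nx}$ above is the analogue of the elbow in [4], and Section 3 borrows thresholding and sparse priors from these papers. They constrain the number of active coordinates and determine the risk up to constant factors. Here the constraint is on the volume of a union of overlapping windows of all sizes, and the exact constant requires a different construction.

That construction obtains a statistic from a least favorable prior by the minimax theorem, an idea used by Juditsky and Nemirovski [10] and Polyanskiy and Wu [16]. Extremal problems for product priors under a $\chi^2$ constraint come from the testing theory of Ingster and Suslina [9]. From [14] we take the setting and the notion of optimality, but none of its theorems is used.

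Section 2 defines the classes, and Section 3 treats known $S$. The adaptive problem and the constants are introduced in Section 4. The estimator is built in Section 5 and shown to be optimal in Section 6.

## 2 The model

**The observation process.** Fix $d\ge2$, $p>0$ and $\mathbf x\in\mathbb R^d$. The function $f$ is real, continuous and square integrable, and its Fourier transform $\hat f(\mathbf t)=\int e^{2\pi\mathrm i\mathbf t'\mathbf y}f(\mathbf y)\,d\mathbf y$ is integrable. Put

$$\theta(\mathbf t)=\varepsilon^{-1}\operatorname{Re}\big(e^{-2\pi\mathrm i\mathbf t'\mathbf x}\hat f(\mathbf t)\big),\qquad\theta(A)=\int_A\theta,\qquad T=\theta(\mathbb R^d)=\varepsilon^{-1}f(\mathbf x).$$

For a symmetric set $A=-A$ of finite volume $|A|$, let $k_A$ be the kernel with $\hat k_A=\mathbf 1_A$. The corresponding low-pass filter is

$$Y(A)=\varepsilon^{-1}\int k_A(\mathbf x-\mathbf y)\,dV(\mathbf y)=\theta(A)+Z(A),$$

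where $Z$ is centered Gaussian and $\mathbf EZ(A)Z(B)=|A\cap B|$.

Conversely, let $A_1,\dots,A_M$ be disjoint symmetric sets and let $\boldsymbol\theta\in\mathbb R^M$. The *step function*

$$f=\varepsilon\sum_i\theta_i|A_i|^{-1}k_{A_i}(\cdot-\mathbf x)\tag{2.1}$$

has $\theta(A_i)=\theta_i$. By the Cameron–Martin formula, its likelihood ratio with respect to $f=0$ is that of the independent variables $Y(A_i)\sim\mathcal N(\theta_i,|A_i|)$.

**Majorants and functional classes.** We consider two cases.

- A *coordinate majorant* is a finite union of boxes $\{\mathbf t:|t_i|\le s_i/2\}$ with all $s_i\ge1$.
- An *oblique majorant* is a finite union of parallelepipeds centered at the origin, each containing the ball of radius $1/2$.

The unit lower bound on the widths plays the role of the first point of the bandwidth net in [14]. In either case, let $\mathcal M(S)$, $S\ge e$, be the set of majorants of volume at most $S$, and let

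$$\mathcal A(S)=\Big\{f:\ \int_{K^c}|\hat f|\le\varepsilon\sqrt S\ \text{ for some }K\in\mathcal M(S)\Big\}.\tag{2.2}$$

We call such a $K$ a *window* of $f$. An oracle knowing $K$ has a filter whose bias and standard deviation are both at most $\varepsilon\sqrt S$. Like the aggregated classes of [14], $\mathcal A(S)$ pools the classes $\{|\hat f|\le\alpha\}$ according to the accuracy available to the oracle. It increases with $S$.

**Conventions.** Dividing $f$ and $V$ by $\varepsilon$ removes $\varepsilon$ from the problem, so *in all proofs $\varepsilon=1$*. We write $L=\log S$. Unless stated otherwise, limits are taken as $S\to\infty$. The positive constants $c,C$ may depend on $d$, $p$ and on auxiliary parameters that have been fixed, but never on $S$ or $f$. Null sets of frequencies are ignored.

## 3 Minimax estimation for the classes $\mathcal A(S)$

**Cells.** Let $N(v)=\log^{d-1}(e+v)$ in the coordinate case and $N(v)=v^{d-1}$ in the oblique case. We partition $\mathbb R^d$ into symmetric *cells* of generations $k=0,1,\dots$ with three properties.

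1. There are $\asymp N(2^k)$ cells of generation $k$, each of volume $\asymp2^k$.
2. Each of them lies in a majorant of volume at most $C2^k$.
3. All cells meeting a majorant $K$ lie in $6K$.

In the coordinate case put $I_0=[0,1]$ and $I_j=(2^{j-1},2^j]$. The cells are the sets $\{\mathbf t:2|t_i|\in I_{j_i},\ i\le d\}$, of generation $j_1+\dots+j_d$. The three properties are immediate.

In the oblique case, generation $0$ is the unit ball. For $k\ge1$ choose a maximal $2^{-k}$-separated set of directions $\pm\mathbf e$, in the metric $\min|\mathbf e\mp\mathbf e'|$. Cut the shell $2^{k-1}<|\mathbf t|\le2^k$ according to the nearest chosen direction. Property 1 follows by comparing areas on the sphere. Each cell lies in a cuboid with sides $2^{k+1},2,\dots,2$, which gives property 2. Any two points of a cell satisfy $\tilde{\mathbf t}=\lambda\mathbf t+\mathbf z$ with $|\lambda|\le2$ and $|\mathbf z|\le2$. If $\mathbf t$ belongs to an admissible parallelepiped $P$, then $\tilde{\mathbf t}\in2P+4P=6P$. This is property 3.

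**Thresholding the spectrum.** Let $\mathcal C$ be any countable family of disjoint symmetric sets of finite positive volume. For $v>0$ put

$$\hat T_v=\sum_{A\in\mathcal C}\operatorname{sign}Y(A)\Big(|Y(A)|-\frac{|A|}{\sqrt v}\Big)_+,\qquad\Sigma(v)=\sum_{A\in\mathcal C}|A|e^{-|A|/2v}.$$

Let $\zeta_v$ be the first sum with $Z$ in place of $Y$.

**Lemma 3.1.** *If $\Sigma(v)<\infty$, the series converge almost surely and*

$$\Big|\hat T_v-\sum_{\mathcal C}\theta(A)-\zeta_v\Big|\le\sum_{\mathcal C}\min\Big(|\theta(A)|,\frac{2|A|}{\sqrt v}\Big).\tag{3.1}$$

*The variable $\zeta_v$ is symmetric, $\mathbf E\zeta_v^2\le2\Sigma(v)$, and $\log\mathbf Ee^{\lambda\zeta_v}\le\lambda^2\Sigma(v)$ for $|\lambda|\le v^{-1/2}$.*

*Proof.* Soft thresholding at level $\tau$ is the identity minus a 1-Lipschitz function bounded by $\tau$. This gives (3.1) term by term. The term $\xi_A$ of $\zeta_v$ is symmetric, and for $y>0$

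$$\mathbf P(|\xi_A|>y)\le\exp\Big(-\frac{|A|}{2v}-\frac y{\sqrt v}-\frac{y^2}{2|A|}\Big).$$

Hence $\mathbf E\xi_A^2\le2|A|e^{-|A|/2v}$. For $0\le\lambda\le v^{-1/2}$, the inequality $\sinh u\le ue^u$ yields

$$\mathbf Ee^{\lambda\xi_A}-1=\int_0^\infty\lambda\sinh(\lambda y)\,\mathbf P(|\xi_A|>y)\,dy\le\lambda^2|A|e^{-|A|/2v}.$$

The terms are independent, and the assertions follow. $\square$

**Rate minimax estimators.** Now let $\mathcal C$ be the family of cells. For $1\le x\le(p+1)L$ define

$$r^2(S,x)=\begin{cases}S\sqrt{xL^{d-1}}&\text{(coordinate case)},\\[2pt](xS^{2d})^{1/(d+1)}&\text{(oblique case)},\end{cases}\qquad v(S,x)=\frac{S^2}{r^2(S,x)}.$$

In both cases $r^2\ge S$ and $v\ge c$. Direct substitution and property 1 show that

$$xN(v)\asymp(S/v)^2,\qquad x\le CN(v),\qquad\Sigma(v)\le CvN(v).\tag{3.2}$$

For a compact interval $I$, let $\Delta^-(I)$ and $\Delta^+(I)$ denote the smallest and the largest distance from $T$ to a point of $I$.

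**Proposition 3.1.** *Let $r=r(S,x)$, $v=v(S,x)$ and $J=J(S,x)=[\hat T_v-C_1r,\hat T_v+C_1r]$, where $C_1$ is a sufficiently large constant. For $f\in\mathcal A(S)$ and every fixed $q>0$,*

$$\mathbf P_f(T\notin J)\le2e^{-x},\qquad\mathbf E_f\Delta^-(J)^q\le Cr^qe^{-x},\qquad\mathbf E_f\Delta^+(J)^q\le Cr^q.$$

*Proof.* In (3.1), use the second bound for the cells meeting a window of $f$ and the first bound for the others. By property 3,

$$|\hat T_v-T|\le|\zeta_v|+2\cdot6^dS/\sqrt v+\sqrt S\le|\zeta_v|+Cr.$$

By (3.2), $y=\sqrt{x\Sigma(v)}+x\sqrt v$ is at most $Cr$. Chernoff's inequality with $\lambda=x/y$ gives $\mathbf P(|\zeta_v|>(2+u)y)\le2e^{-(1+u)x}$ for all $u\ge0$. All three bounds follow. $\square$

For a prior $\Pi$ on $f$, let $\mathbf P_\Pi$ be the resulting law of the observations, and let $\ell=d\mathbf P_\Pi/d\mathbf P_0$.

**Lemma 3.2.** *Let $x=1$ or $x=L$. For every sufficiently small $\gamma>0$ there are priors $\Pi=\Pi_S$ such that*

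$$\Pi\big(f\in\mathcal A(S),\ T\ge c\gamma\,r(S,x)\big)\to1,\qquad\mathbf E_0\ell^2\le e^{2\gamma^2x}.$$

*Proof.* Choose $k$ with $2^k\le v(S,x)<2^{k+1}$, and let $N$ be the number of cells of generation $k$. Put $q=\gamma\sqrt{x/N}$. By (3.2), $q\le1$ and $qN\asymp\gamma S/v\to\infty$. Form a step function (2.1) on these cells by taking, independently, $\theta(A)=|A|^{1/2}$ with probability $q$ and $\theta(A)=0$ otherwise.

With probability tending to one, the number of active cells is between $qN/2$ and $2qN$. Then $T\ge c\gamma S/\sqrt v=c\gamma r$. By property 2, the spectrum lies in a majorant of volume $C\gamma S\le S$. Finally, $\mathbf E_0\ell^2=(1+(e-1)q^2)^N\le e^{2\gamma^2x}$. $\square$

**Theorem 3.1.** *In both cases, as $S\to\infty$,*

$$\inf_{\tilde f}\sup_{f\in\mathcal A(S)}\mathbf E_f|\tilde f(\mathbf x)-f(\mathbf x)|^p\asymp\big(\varepsilon\,r(S,1)\big)^p.$$

*Proof.* The upper bound is contained in Proposition 3.1. For the lower bound use Lemma 3.2 with $x=1$ and $e^{2\gamma^2}\le2$. Let $B=\{\tilde f(\mathbf x)>c\gamma r/2\}$. Since $\mathbf P_\Pi(B)^2\le2\mathbf P_0(B)$, either $\mathbf P_0(B)\ge1/8$ or $\mathbf P_\Pi(B)\le1/2$. In either event, for some $f\in\mathcal A(S)$ the error is at least $c\gamma r/2$ with probability at least $1/8$. $\square$

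**Remark 3.1.** In the coordinate case, let $k$ be the largest integer such that the generations up to $k$ have total volume at most $S$. Then $2^kk^{d-1}\asymp S$. The generations below $k$, together with any set of cells of generation $k$, form a majorant. Choosing the cells with $Z(A)>0$ shows that

$$\mathbf E\sup_{K\in\mathcal M(S)}Z(K)\ge c\,k^{d-1}2^{k/2}\asymp\sqrt{SL^{d-1}}.$$

A threshold that dominates the noise in all windows of volume $S$ therefore carries a factor of at least $L^{d-1}$. For $d\ge3$ this is larger than the adaptive price $L^{d/2}$.

## 4 Adaptive estimation for the scale of majorants

**Optimality.** Following [14], we compare estimators that keep the parametric rate on classes of bounded volume. Let $\mathfrak F_p$ consist of the families $\tilde f_\varepsilon$ such that, for every fixed $S$,

$$\limsup_{\varepsilon\to0}\sup_{f\in\mathcal A(S)}\mathbf E_f\big|\varepsilon^{-1}(\tilde f_\varepsilon(\mathbf x)-f(\mathbf x))\big|^p<\infty.$$

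**Definition 4.1.** An estimator $f^*_\varepsilon\in\mathfrak F_p$ is *adaptively minimax* if, for every $\tilde f_\varepsilon\in\mathfrak F_p$ and every $S_\varepsilon\to\infty$,

$$\limsup_{\varepsilon\to0}\sup_{S\ge S_\varepsilon}\frac{\sup_{\mathcal A(S)}\mathbf E_f|f^*_\varepsilon(\mathbf x)-f(\mathbf x)|^p}{\sup_{\mathcal A(S)}\mathbf E_f|\tilde f_\varepsilon(\mathbf x)-f(\mathbf x)|^p}\le1.$$

It is *adaptively rate minimax* if the left side is always finite.

The rest of this section concerns coordinate majorants.

**Hyperbolic coordinates.** The map $\mathbf t\mapsto(2|t_1|,\dots,2|t_d|)$ carries Lebesgue measure on $\mathbb R^d$ to Lebesgue measure on $(0,\infty)^d$. From now on a subset of this orthant stands for its preimage, so that a box becomes $(\mathbf 0,\mathbf s]$. The *hull* of a set and its volume are

$$A^\downarrow=\bigcup_{\mathbf t\in A}(\mathbf 0,\mathbf t],\qquad H(A)=|A^\downarrow|.$$

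Introduce the coordinates

$$\mathbf a=(\log t_1,\dots,\log t_{d-1}),\qquad w=t_1\cdots t_d,\qquad d\mathbf t=d\mathbf a\,dw.$$

The maps

$$(\mathbf a,w)\mapsto(\mathbf a+\mathbf b,\,vw)\tag{4.1}$$

are linear and diagonal in $\mathbf t$, with determinant $v$. They multiply both $|A|$ and $H(A)$ by $v$.

A *brick* is a bounded rectangle in the coordinates $(\mathbf a,\log w)$. If all its sides equal $h$, we say it has *mesh* $h$. On such a brick each $\log t_i$ varies by at most $dh$. Hence

$$\text{the bricks of mesh }h\text{ that meet }A\text{ lie in }e^{dh}A^\downarrow.\tag{4.2}$$

**The constants.** A *block prior* consists of

- an integer $m\ge1$;
- disjoint bricks $A_1,\dots,A_M$ in the column $\{\mathbf a\in(0,m]^{d-1}\}$;
- a probability measure $\nu\ne\delta_0$ on $\mathbb R^M$ with finite second moments.

For $\boldsymbol\theta\in\mathbb R^M$ put

$$T(\boldsymbol\theta)=\sum_i\theta_i,\qquad H(\boldsymbol\theta)=H\Big(\bigcup_{\theta_i\ne0}A_i\Big),\qquad\mathbf P_{\boldsymbol\theta}=\bigotimes_i\mathcal N(\theta_i,|A_i|).$$

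Let $\mathbf P_\nu=\int\mathbf P_{\boldsymbol\theta}\,d\nu$ and $\ell_\nu=d\mathbf P_\nu/d\mathbf P_0$. We use a divergence $\mathcal D$ and its conjugate $\Phi$, chosen according to the dimension:

$$\begin{aligned}d=2:&\quad\mathcal D(\nu)=\mathbf E_0\,\ell_\nu\log\ell_\nu,&&\Phi(G)=\log\mathbf E_0e^G;\\d\ge3:&\quad\mathcal D(\nu)=\tfrac12\mathbf E_0(\ell_\nu-1)^2,&&\Phi(G)=\mathbf E_0G+\tfrac12\mathbf{Var}_0G.\end{aligned}$$

By the Jensen and Cauchy–Schwarz inequalities, respectively,

$$\mathbf E_\nu G\le\mathcal D(\nu)+\Phi(G).\tag{4.3}$$

Normalizing by the area of the base of the column, set

$$T_\nu=m^{1-d}\!\int T\,d\nu,\qquad H_\nu=m^{1-d}\!\int H\,d\nu,\qquad D_\nu=m^{1-d}\mathcal D(\nu),\qquad R_\nu=\frac{T_\nu^2}{H_\nu}.$$

Note that $H_\nu>0$ and $D_\nu>0$. With suprema over all block priors, define

$$\begin{aligned}d=2:&\quad\rho(u)=\sup\{R_\nu:D_\nu\le u\},&&C_2(p)=\rho(p/2);\\d\ge3:&\quad\kappa_d=\sup\frac{R_\nu}{\sqrt{D_\nu}},\quad\rho(u)=\kappa_d\sqrt u,&&C_d(p)=\kappa_d\sqrt{\frac p{2\,(d-1)!}}.\end{aligned}\tag{4.4}$$

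**Proposition 4.1.** *If $d\ge3$, then $0<\kappa_d<\infty$. If $d=2$, then $\rho$ is concave, $\rho(u)\asymp u+\sqrt u$, and $\rho(u)-2u$ is positive and nondecreasing on $(0,\infty)$. In particular, $C_2(p)>p$.*

*Proof.* Stretch the bricks by $w\mapsto vw$ and replace $\boldsymbol\theta$ by $\pm\sqrt v\,\boldsymbol\theta$. This changes

$$(T_\nu,H_\nu,D_\nu)\quad\text{into}\quad(\pm\sqrt v\,T_\nu,\ vH_\nu,\ D_\nu).\tag{4.5}$$

*Upper bounds.* Realize a block prior by the step functions (2.1), which does not change the likelihood ratio. Apply Lemma 3.1 with $v=1$ to a partition of the whole column into bricks of mesh $1$. Here $\Sigma(1)\le Cm^{d-1}$. By (4.2), $\mathbf E_{\boldsymbol\theta}\hat T_1\ge T(\boldsymbol\theta)-C_0H(\boldsymbol\theta)$ with $C_0=2e^{d^2}$. Inequality (4.3) for $s\hat T_1$ gives

$$s(T_\nu-C_0H_\nu)\le D_\nu+Cs^2.$$

This holds for $0<s\le1$ if $d=2$, and for all $s>0$ if $d\ge3$. Optimizing over (4.5) replaces the left side by $sR_\nu/(4C_0)$. Thus $R_\nu\le C(D_\nu+\sqrt{D_\nu})$ if $d=2$, and $R_\nu\le C\sqrt{D_\nu}$ if $d\ge3$.

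*Lower bounds.* Take $m=1$ and one brick $A$ of volume $1$. Let $\theta_1=1$ with probability $q$ and $\theta_1=0$ otherwise. Then $R_\nu=q/H(A)$ and $D_\nu\le(e-1)q^2$. Hence $\kappa_d>0$, and for $d=2$ we get $\rho(u)\ge c\sqrt u$ when $u\le1$.

For $d=2$ take also $A=\{0<a\le m,\ \delta<w\le1\}$ and the constant $\theta_1=(2um|A|)^{1/2}$. Then $H(A)=m+1$, $D_\nu=u$ and $R_\nu=2u(1-\delta)m/(m+1)$. Hence $\rho(u)\ge2u$.

*Concavity for $d=2$.* By (4.5), $\rho(u)=4\sup\{T_\nu-H_\nu:D_\nu\le u\}$. Given priors of widths $m_1$ and $m_2$, place $m_2$ independent copies of the first and $m_1$ of the second side by side. This averages $T_\nu$ and $D_\nu$, and the new $H_\nu$ is at most the average. So $\rho$ is midpoint concave. Being monotone and finite, it is concave. The function $\rho(u)-2u$ is concave and nonnegative on $(0,\infty)$, hence nondecreasing. It is positive near $0$, hence everywhere. $\square$

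## 5 Adaptive estimation procedure

Define the normalization

$$\psi^2(S)=\begin{cases}C_d(p)\,\varepsilon^2S\log^{d/2}S&\text{(coordinate case)},\\[2pt]\varepsilon^2S^{2d/(d+1)}\log^{1/(d+1)}S&\text{(oblique case)}.\end{cases}$$

In both cases $\psi(S)\asymp\varepsilon r(S,L)$.

**Theorem 5.1.** *In each case there is an estimator $f^*_\varepsilon$, not depending on $S$, such that*

$$\sup_{S\ge e}\ \sup_{\varepsilon>0}\ \sup_{f\in\mathcal A(S)}\mathbf E_f\big|\psi^{-1}(S)(f^*_\varepsilon(\mathbf x)-f(\mathbf x))\big|^p<\infty.\tag{5.1}$$

*In the coordinate case it also satisfies*

$$\limsup_{S\to\infty}\ \sup_{\varepsilon>0}\ \sup_{f\in\mathcal A(S)}\mathbf E_f\big|\psi^{-1}(S)(f^*_\varepsilon(\mathbf x)-f(\mathbf x))\big|^p\le1.\tag{5.2}$$

**Selection procedure.** We use a variant of Lepski's method in the form of intersecting confidence intervals; cf. [12], [8]. Suppose that a compact random interval $I_S$ is given for each $S\ge e$. Put $S_j=\exp\sqrt j$ and $T^{(0)}=0$. For $j\ge1$, let $T^{(j)}$ be the point of $I_{S_j}$ nearest to $T^{(j-1)}$. The estimator is

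$$f^*_\varepsilon(\mathbf x)=\varepsilon T^*,\qquad T^*=\limsup_{j\to\infty}T^{(j)},$$

with $T^*=0$ if this limit is infinite.

**Lemma 5.1.** *Assume that, whenever $e\le S_0\le S$,*

$$\sup_{f\in\mathcal A(S_0)}\mathbf E_f\Delta^-(I_S)^p\le CS_0^{p/2}\log^{-4}S.\tag{5.3}$$

*Then $\mathbf E_f|T^*-T|^p\le\mathbf E_f\Delta^+(I_{S_j})^p+CS_j^{p/2}$ for all $j$ and all $f\in\mathcal A(S_j)$.*

*Proof.* We have $|T^{(j)}-T|\le\Delta^+(I_{S_j})$. Projection on an interval also gives

$$|T^{(i)}-T|\le\max\big(|T^{(i-1)}-T|,\ \Delta^-(I_{S_i})\big).$$

Hence $\sup_{i\ge j}|T^{(i)}-T|^p\le\Delta^+(I_{S_j})^p+\sum_{i>j}\Delta^-(I_{S_i})^p$. Take expectations and use $\log^{-4}S_i=i^{-2}$. $\square$

By Proposition 3.1 and the bound $r\le CS$, the intervals

$$J^0_S=J\big(S,(p+1)L\big)$$

satisfy (5.3) and $\mathbf E_f\Delta^+(J^0_S)^p\le C\psi^p(S)$ on $\mathcal A(S)$. Since $S_{j+1}/S_j\to1$, they give an explicit estimator satisfying (5.1). This settles the oblique case.

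**Where does the constant come from?** We now consider coordinate majorants only. By Theorem 3.1, the error for known $S$ is $o(\psi(S))$. The constant in (5.2) is therefore decided by a test between a much smaller window and a window of volume $S$. The test statistic will be a sum over columns.

For the rest of the section put

$$n=\frac{L^{d-1}}{(d-1)!},\qquad x=\frac{pL}2,\qquad u=\frac xn,\qquad z=\frac{n\rho(u)}4,\qquad v=\frac Sz.$$

By (4.4), $z=C_d(p)L^{d/2}/4$ and $\psi=\psi(S)=2z\sqrt v$. Let $4/s$ be the slope of a supporting line of $\rho$ at $u$, and put $\mu=s\rho(u)/4-u$.

- If $d=2$, then $u$, $s$ and $\mu$ do not depend on $S$. By Proposition 4.1, $0<s\le2$ and $\mu\ge0$.
- If $d\ge3$, then $s=8\sqrt u/\kappa_d\to0$ and $\mu=u=s^2\kappa_d^2/64$.

In both cases

$$n\mu=sz-x,\qquad x\le sz\le Cx.\tag{5.4}$$

Since $T_\nu-H_\nu\le R_\nu/4\le\rho(D_\nu)/4$, every block prior satisfies

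$$\lambda(T_\nu-H_\nu)-D_\nu\le\begin{cases}\mu,&d=2,\ 0<\lambda\le s,\\\lambda^2\kappa_d^2/64,&d\ge3,\ \lambda>0.\end{cases}\tag{5.5}$$

**A statistic for one column.** The next lemma turns a bound of this kind into a statistic. The statistic is Lipschitz, which will make it insensitive to the part of the spectrum outside the window.

**Lemma 5.2.** *Fix disjoint bricks $A_1,\dots,A_M$ and $\lambda>0$. Suppose that $\lambda\int(T-H)\,d\nu-\mathcal D(\nu)\le b$ for all probability measures $\nu$ on $\mathbb R^M$ with finite second moments. Then for each $b'>b$ there is a Lipschitz function $G_0$ on $\mathbb R^M$ such that*

$$\mathbf E_{\boldsymbol\theta}G_0\ge T(\boldsymbol\theta)-H(\boldsymbol\theta)\quad\text{for all }\boldsymbol\theta,\qquad\Phi(\lambda G_0)\le b'.$$

*Proof.* Let $\mathcal G$ be the vector space of Lipschitz functions that are constant outside a compact set. For $g\in\mathcal G$, the map $\boldsymbol\theta\mapsto\mathbf E_{\boldsymbol\theta}g$ extends continuously to $\mathbb R^M\cup\{\infty\}$. With $H(\infty)=0$, the function $H$ is bounded and lower semicontinuous on this compact space. For a probability measure $\nu$ on it, put

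$$F(g,\nu)=\Phi(\lambda T+g)-\int\big(\mathbf E_{\boldsymbol\theta}g+\lambda H(\boldsymbol\theta)\big)\,d\nu,$$

where $T$ inside $\Phi$ denotes the sum of the observations. The function $F$ is finite and convex in $g$. It is affine and upper semicontinuous in $\nu$, which ranges over a compact convex set. Under these conditions Fan's minimax theorem [6] gives $\inf_g\max_\nu F=\max_\nu\inf_gF$. We claim that $\inf_gF(g,\nu)\le b$ for each $\nu$.

Suppose $\nu(\infty)>0$. Take $g(\mathbf y)=k\min(1,(|\mathbf y|-R)_+)$ and let $R\to\infty$. This shows that $\inf_gF\le\Phi(\lambda T)-k\nu(\infty)$ for every $k>0$, so the infimum is $-\infty$.

We may thus assume that $\nu(\infty)=0$ and that

$$\sigma=\sup_{g\in\mathcal G}\{\mathbf E_\nu g-\Phi(\lambda T+g)\}<\infty.$$

It suffices to show that $\nu$ has finite second moments and that

$$\sigma=\mathcal D(\nu)-\lambda\int T\,d\nu.\tag{5.6}$$

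If $d=2$, let $\mathbf P'$ be the Gaussian law $\exp(\lambda T-\Phi(\lambda T))\,\mathbf P_0$. The Donsker–Varadhan formula [5, Lemma 1.4.3] states that $\mathrm{KL}(\mathbf P_\nu,\mathbf P')=\sup_g\{\mathbf E_\nu g-\log\mathbf E'e^g\}$, the supremum being over bounded continuous $g$. Each such $g$ is a bounded pointwise limit of elements of $\mathcal G$. Hence $\sigma=\mathrm{KL}(\mathbf P_\nu,\mathbf P')-\Phi(\lambda T)$. Finite divergence from a Gaussian law implies finite second moments, and expanding the divergence gives (5.6).

If $d\ge3$, then

$$\mathbf E_\nu g-\Phi(\lambda T+g)=\mathbf E_0(\ell_\nu-1)g-\tfrac12\mathbf{Var}_0(\lambda T+g).$$

Finiteness of $\sigma$ makes $g\mapsto\mathbf E_0(\ell_\nu-1)g$ bounded in the norm of $\mathbf L_2(\mathbf P_0)$. So $\ell_\nu\in\mathbf L_2(\mathbf P_0)$, and the second moments are finite. Since $\mathcal G$ is dense, the supremum may be taken over $\mathbf L_2(\mathbf P_0)$. It is attained at $\lambda T+g=\ell_\nu-1$, which gives (5.6).

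The claim is proved. Hence some $g\in\mathcal G$ satisfies $\Phi(\lambda T+g)-g_*\le b'$, where $g_*=\min_{\boldsymbol\theta}(\mathbf E_{\boldsymbol\theta}g+\lambda H(\boldsymbol\theta))$. Take $G_0=T+(g-g_*)/\lambda$. $\square$

We next pass to a column of infinite height. Fix $0<\eta\le1/10$, an integer $m$, a mesh $h$ with $1/h$ an integer, and $\delta>0$. Partition $\{\mathbf a\in(0,m]^{d-1},\ w>\delta\}$ into bricks $A_1,A_2,\dots$ of mesh $h$, numbered layer by layer from the bottom. The notation $T(\boldsymbol\theta)$, $H(\boldsymbol\theta)$, $\mathbf P_{\boldsymbol\theta}$ extends to sequences with finite support.

**Lemma 5.3.** *There is a function $G$ of $\mathbf y=(y_1,y_2,\dots)$, not depending on $S$, with the following properties.*

*(a) $|G(\mathbf y)-G(\tilde{\mathbf y})|\le C\sum_i|y_i-\tilde y_i|$.*

*(b) If $\boldsymbol\theta$ has finite support, then $\mathbf E_{\boldsymbol\theta}G\ge T(\boldsymbol\theta)-(1+\eta)H(\boldsymbol\theta)$ and $\mathbf{Var}_{\boldsymbol\theta}G\le C+H(\boldsymbol\theta)$.*

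*(c) $\log\mathbf E_0e^{(1-\eta)sG}\le m^{d-1}(\mu+\eta u)$ for all large $S$.*

*Proof.* Let $A_1,\dots,A_M$ make up a number of complete layers, and put

$$G_1=\sum_{i>M}(y_i-|A_i|)_+.$$

For $t\ge0$ we have $(|A_i|+t)^2/(2|A_i|)\ge\max(2t,|A_i|/2)$. Therefore

$$\mathbf P_0(y_i-|A_i|>t)\le\exp\big(-(2-\eta)t-\eta|A_i|/4\big).$$

The volumes grow geometrically from layer to layer. Consequently the series converges almost surely, and

$$\mathbf E_0e^{(2-2\eta)G_1}\to1,\qquad\mathbf E_0G_1^2\to0\qquad(M\to\infty).\tag{5.7}$$

Let $G_0(y_1,\dots,y_M)$ be any function supplied by Lemma 5.2. The hull of $A_1\cup\dots\cup A_M$ is disjoint from the higher bricks, because $w$ increases in each $t_i$. Also $\mathbf E_{\boldsymbol\theta}(y_i-|A_i|)_+\ge\theta_i-|A_i|\mathbf 1\{\theta_i\ne0\}$. It follows that

$$\mathbf E_{\boldsymbol\theta}(G_0+G_1)\ge T(\boldsymbol\theta)-H(\boldsymbol\theta).\tag{5.8}$$

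The sum $G_0+G_1$ satisfies (a). It also satisfies the variance bound in (b). Indeed, its terms are independent, $G_0$ is Lipschitz, an active higher brick contributes at most $|A_i|$, and the inactive ones together contribute at most $\mathbf{Var}_0G_1$.

If $d=2$, choose $M$ so that $\log\mathbf E_0e^{(2-2\eta)G_1}\le m\eta u/2$. By (5.5), Lemma 5.2 applies with $\lambda=(1-\eta)s\le2-2\eta$ and $b'=m(\mu+\eta u/2)$. Then $G=G_0+G_1$ has all the required properties.

If $d\ge3$, apply Lemma 5.2 with a fixed small $\lambda$ and $b'=(1+\eta)m^{d-1}\lambda^2\kappa_d^2/64$. Since $\mathbf E_0G_0\ge0$, we obtain

$$\mathbf{Var}_0G_0\le(1+\eta)m^{d-1}\kappa_d^2/32,\qquad\mathbf E_0G_0\le\lambda m^{d-1}\kappa_d^2/32.$$

By (5.7), we can take $\lambda$ so small and $M$ so large that

$$\mathbf E_0(G_0+G_1)\le\eta\min_i|A_i|,\qquad\mathbf{Var}_0(G_0+G_1)\le(1+2\eta)m^{d-1}\kappa_d^2/32.$$

Put $G=G_0+G_1-\mathbf E_0(G_0+G_1)$. The mean bound in (b) is trivial for $\boldsymbol\theta=0$. Otherwise it follows from (5.8) and $H(\boldsymbol\theta)\ge\min_i|A_i|$. Finally, $G$ is centered, has exponential moments near zero, and $s\to0$. Hence

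$$\log\mathbf E_0e^{(1-\eta)sG}=\tfrac12(1-\eta)^2s^2\,\mathbf{Var}_0G+O(s^3)\le(1-\eta)^2(1+2\eta)m^{d-1}\mu+o(u).$$

Since $(1-\eta)^2(1+2\eta)\le1$, this proves (c). $\square$

**Cutting a majorant into columns.** The hulls of different pieces of a majorant overlap, so their volumes may add up to more than the volume of the whole. A suitable position of the cuts makes the excess small. By a *grid* we mean a partition of $\mathbb R^{d-1}$ into the cubes $\mathbf b+(0,m]^{d-1}$, with $\mathbf b$ running over a coset of $m\mathbb Z^{d-1}$ in $\mathbb Z^{d-1}$. There are $m^{d-1}$ grids.

**Lemma 5.4.** *For every bounded set $K=K^\downarrow$ there is a grid whose cubes $B$ satisfy*

$$\sum_BH\big(K\cap\{\mathbf a\in B\}\big)\le(1+2/m)^{d-1}|K|.$$

*Proof.* Let $g(\mathbf a)$ be the extent of $K$ in the direction $t_d$ above $\mathbf a$. This function is nonincreasing in each coordinate. For $B=\mathbf b+(0,m]^{d-1}$,

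$$H\big(K\cap\{\mathbf a\in B\}\big)\le\int_{\{a_i\le b_i+m,\ i<d\}}g(\mathbf a\vee\mathbf b)\,e^{\sum a_i}\,d\mathbf a.$$

Put $\omega=2\cdot\mathbf 1_{(-1,0]}+\mathbf 1_{(0,m]}$. Since $2(1-e^{-1})>1$, a nonincreasing function $g\ge0$ of one variable satisfies

$$\int_{-\infty}^{b+m}g(a\vee b)e^a\,da=g(b)e^b+\int_b^{b+m}g(a)e^a\,da\le\int\omega(a-b)g(a)e^a\,da.$$

Apply this in each coordinate and sum over all $\mathbf b\in\mathbb Z^{d-1}$. As $\sum_{b\in\mathbb Z}\omega(a-b)=m+2$, the total over all grids is at most $(m+2)^{d-1}|K|$. $\square$

**The test.**

**Proposition 5.1.** *Fix $0<\eta\le1/10$. For all large $S$ there are a set $X$ with $16x|X|\le\eta^2\psi^2$ and a test with the following properties.*

*(a) If $f\in\mathcal A(S/L^d)$, then $|T-\theta(X)|\le\sqrt S$, and the test rejects with probability at most $e^{-(1+\eta)x}$.*

*(b) The probability of rejection tends to one uniformly over those $f\in\mathcal A(S)$ for which $|T-\theta(X)|\ge(1+5\eta)\psi$.*

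*Proof.* Every $K\in\mathcal M(S)$ lies in the hyperbolic cross $\Omega=\{\mathbf t:\prod_i\max(t_i,1)\le S\}$. On $\Omega$ we have $w\le S\min(t_i,1)$ for each $i$. The section of $\Omega$ at height $w$ therefore lies in the simplex

$$\Omega_w=\Big\{\mathbf a:\ a_i\ge-\log(S/w),\ \sum a_i\le L\Big\},\qquad|\Omega_w|=\frac{(L+(d-1)\log(S/w))^{d-1}}{(d-1)!}.$$

Put $X=\Omega\cap\{w\le\delta v\}$. Since $\log(S/v)=O(\log L)$, integration over $w$ gives $|X|\le(1+o(1))\delta vn$. The ratio $xvn/\psi^2=xn/(4z^2)$ does not depend on $S$. So we can fix $\delta$ such that $16x|X|\le\eta^2\psi^2$ for large $S$.

Fix $m$ and $h$ with $(1+2/m)^{d-1}e^{d^2h}\le1+\eta$, and take $G$ from Lemma 5.3. In each grid keep the cubes that meet $\Omega_{\delta v}$. There are $(1+o(1))n/m^{d-1}$ of them. For such a cube $B=\mathbf b+(0,m]^{d-1}$, let $A_{B,i}$ be the image of $A_i$ under (4.1), and put

$$\mathbf y_B=\big(v^{-1/2}Y(A_{B,i})\big)_{i\ge1}.$$

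Within one grid the sets $A_{B,i}$ are disjoint, miss $X$, and cover $\Omega\setminus X$. The entries of the $\mathbf y_B$ are then independent, with variances $|A_i|$. The test rejects if, for some grid and some sign,

$$U^\pm=\sum_BG(\pm\mathbf y_B)>(1+6\eta)z.$$

Suppose that $\int_{K^c}|\theta|\le\sqrt S$. By Lemma 5.3(a), replacing $\theta$ by $\theta\mathbf 1_K$ while keeping the noise changes each $U^\pm$ by at most

$$C\sqrt{S/v}=C\sqrt z=o(z).\tag{5.9}$$

(a) Here $f$ has a window $K\in\mathcal M(S/L^d)$. On $K$ we have $w\le S/L^d\le\delta v$, so $K\subset X$. This proves the first assertion. By (5.9), rejection implies that one of the statistics, computed from pure noise, exceeds $(1+5\eta)z$. By Lemma 5.3(c) and (5.4), this has probability at most

$$2m^{d-1}\exp\big\{-(1-\eta)(1+5\eta)sz+sz-x+\eta x+o(x)\big\}.$$

Since $(1-\eta)(1+5\eta)\ge1+3\eta$ and $sz\ge x$, the exponent is at most $-(1+2\eta)x+o(x)$.

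(b) By symmetry, assume $T-\theta(X)\ge(1+5\eta)\psi$. Let $K\in\mathcal M(S)$ be a window of $f$. Choose the grid by applying Lemma 5.4 to $e^{dh}K$. Let $\boldsymbol\theta_B$ be the mean of $\mathbf y_B$ when the signal is $\theta\mathbf 1_K$. It has finite support. By (4.2) and the choice of $m$ and $h$,

$$\sum_BH(\boldsymbol\theta_B)\le(1+\eta)S/v=(1+\eta)z.$$

Moreover,

$$\sum_BT(\boldsymbol\theta_B)=v^{-1/2}\theta(K\setminus X)\ge2(1+5\eta)z-\sqrt z.$$

By Lemma 5.3(b), under the signal $\theta\mathbf 1_K$ the statistic $U^+$ has mean at least

$$2(1+5\eta)z-\sqrt z-(1+\eta)^2z\ge(1+7\eta)z$$

for large $S$. Its variance is at most $Cn+2z$. This is $o(z^2)$, because $n\asymp L^{d-1}$ and $z^2\asymp L^d$. Chebyshev's inequality and (5.9) finish the proof. $\square$

**Proof of Theorem 5.1.** It remains to obtain (5.1) and (5.2) together in the coordinate case. Fix $\eta$ as above and put

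$$J=J(S,\sqrt L),\qquad J'=[Y(X)-\eta\psi,\ Y(X)+\eta\psi].$$

If the test accepts and $J'$ meets $J^0_S$, let $I_S$ be the convex hull of $J\cup J'$. Otherwise let $I_S=J$. We show that, for all sufficiently large $S$, condition (5.3) holds with $C=1$ and

$$\sup_{f\in\mathcal A(S)}\mathbf E_f\Delta^+(I_S)^p\le(1+8\eta)^p\psi^p.\tag{5.10}$$

Let $f\in\mathcal A(S_0)$ with $S_0\le S$. If $S_0>S/L^d$, then $J\subset I_S$ and Proposition 3.1 give

$$\mathbf E_f\Delta^-(I_S)^p\le C\psi^pe^{-\sqrt L}\le S_0^{p/2}L^{-4}.$$

If $S_0\le S/L^d$, then $T\in I_S$ whenever the test accepts and $T\in J'\cap J^0_S$. By Propositions 5.1 and 3.1,

$$\mathbf P_f(T\notin J')\le\mathbf P(|Z(X)|>\eta\psi/2)\le e^{-2x},\qquad\mathbf P_f(T\notin J^0_S)\le2e^{-2x}.$$

Thus $\mathbf P_f(T\notin I_S)\le4e^{-(1+\eta)x}$. We have $\Delta^-(I_S)\le\Delta^+(J)\mathbf 1\{T\notin I_S\}$, and all moments of $\Delta^+(J)/\psi$ are bounded. Since $e^x=S^{p/2}$, Hölder's inequality gives

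$$\mathbf E_f\Delta^-(I_S)^p\le C\psi^pe^{-(1+\eta/2)x}\le CL^{dp/4}S^{-\eta p/4}\le L^{-4}.$$

This proves (5.3).

Now let $f\in\mathcal A(S)$. We always have $\Delta^+(I_S)\le\Delta^+(J)+\Delta^+(J^0_S)+2\eta\psi$, so all moments of $\Delta^+(I_S)/\psi$ are bounded. For (5.10) it is therefore enough to show that, uniformly in $f$,

$$\mathbf P_f\big(\Delta^+(I_S)>(1+7\eta)\psi\big)\to0.$$

Since $r(S,\sqrt L)=o(\psi)$ and $|X|=o(\psi^2)$, both $\Delta^+(J)/\psi$ and $Z(X)/\psi$ tend to zero in probability, uniformly in $f$. If $|T-\theta(X)|<(1+5\eta)\psi$, then $\Delta^+(J')\le(1+6\eta)\psi+|Z(X)|$. Otherwise $I_S=J$ with probability tending to one, by Proposition 5.1(b). This proves (5.10).

Finally, choose $S^{(k)}\uparrow\infty$, $k\ge10$, such that both conclusions hold with $\eta=1/k$ for all $S\ge S^{(k)}$. Use the intervals with $\eta=1/k$ when $S^{(k)}\le S<S^{(k+1)}$, and use $J^0_S$ when $S<S^{(10)}$. The resulting family satisfies (5.3). Apply Lemma 5.1 at the smallest $S_j\ge S$. Since $S_j/S\to1$ and $S=o(\psi^2(S))$, we obtain (5.1) and (5.2). $\square$

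## 6 Adaptive optimality

The lower bound needs much less than membership in $\mathfrak F_p$. It only requires that the estimator do polynomially better at the single function $f=0$. For $0\le\beta<1$ and $M_0>0$, let $\mathfrak G(S)$ be the set of estimators with

$$\mathbf E_0|\varepsilon^{-1}\tilde f(\mathbf x)|^p\le M_0S^{\beta p/2}.$$

**Theorem 6.1.** *The quantity*

$$\liminf_{S\to\infty}\ \inf_{\tilde f\in\mathfrak G(S)}\ \sup_{f\in\mathcal A(S)}\mathbf E_f\big|\psi^{-1}(S)(\tilde f(\mathbf x)-f(\mathbf x))\big|^p$$

*is positive in the oblique case. In the coordinate case it is at least $\big(C_d((1-\beta)p)/C_d(p)\big)^{p/2}$, which equals $1$ for $\beta=0$. The expression under the limit does not depend on $\varepsilon$.*

*Proof.* We use the change of measure argument of [12], [1], with a mixture as the alternative. Fix $0<p_1<p_2<(1-\beta)p$ and $0<\eta<1$. Suppose that priors $\Pi$ and numbers $\tau\ge\sqrt S$ satisfy

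$$\Pi(f\in\mathcal A(S),\ T\ge\tau)\to1,\qquad\mathbf P_\Pi(\ell>S^{p_2/2})\to0.\tag{6.1}$$

Then, uniformly over $\tilde f\in\mathfrak G(S)$,

$$\mathbf P_\Pi(|\tilde f(\mathbf x)|>\eta\tau)\le o(1)+S^{p_2/2}M_0S^{\beta p/2}(\eta\tau)^{-p}\to0.$$

The maximal risk over $\mathcal A(S)$ is therefore at least $(1-o(1))(1-\eta)^p\tau^p$.

In the oblique case, take the prior of Lemma 3.2 with $x=L$ and $4\gamma^2<p_2$. Since $\mathbf P_\Pi(\ell>S^{p_2/2})\le S^{-p_2/2}\mathbf E_0\ell^2$, condition (6.1) holds with $\tau=c\gamma\psi(S)$.

In the coordinate case put $n=L^{d-1}/(d-1)!$, $x=p_1L/2$ and $u=x/n$. Choose a block prior $\nu$ with $T_\nu>0$, not depending on $S$, and a number $q$ as follows.

- If $d=2$, let $D_\nu\le u$ and $R_\nu\ge(1-\eta)\rho(u)$, and put $q=1$.
- If $d\ge3$, let $D_\nu<\infty$ and $R_\nu\ge(1-\eta)\kappa_d\sqrt{D_\nu}$, and put $q=\sqrt{u/D_\nu}$. Then $q\to0$.

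In both cases

$$qn\asymp L^{d/2},\qquad qnR_\nu\ge(1-\eta)C_d(p_1)L^{d/2}.$$

Put $v=(1-\eta)S/(qnH_\nu)$. Take the cubes of one grid of side $m$ that lie in the simplex $\{a_i\ge0,\ \sum a_i\le L-\sqrt L\}$. Their number is $N=(1+o(1))n/m^{d-1}$. Transport the bricks of $\nu$ to each cube $B$ by (4.1). Independently for each $B$, draw $\boldsymbol\theta_B$ from $(1-q)\delta_0+q\nu$, and give the bricks above $B$ the coefficients $\sqrt v\,\boldsymbol\theta_B$. Let $\Pi$ be the law of the resulting step function (2.1), and let $A$ be the union of its active bricks.

*The functional and the window.* Since $qN\to\infty$, Chebyshev's inequality gives

$$T=(1+o_P(1))\sqrt v\,qnT_\nu,\qquad H(A)\le v\sum_BH(\boldsymbol\theta_B)=(1-\eta+o_P(1))S.$$

Every $\mathbf t\in A$ has $t_i\ge1$ for $i<d$. Also $t_d=we^{-\sum a_i}\ge cve^{\sqrt L}/S\ge1$ for large $S$. Round the coordinates of the points of $A$ up to powers of $1+1/L$. This covers $A$ by finitely many admissible boxes, all contained in $(1+1/L)A^\downarrow$. Hence $f\in\mathcal A(S)$ with probability tending to one. Since $v(qnT_\nu)^2=(1-\eta)SqnR_\nu$, the first part of (6.1) holds with

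$$\tau^2=(1-\eta)^3C_d(p_1)\,SL^{d/2}.$$

*The likelihood ratio.* We have $\log\ell=\sum_B\log(1+\xi_B)$, where $\xi_B=q(\ell_\nu(\mathbf y_B)-1)$ and $\mathbf y_B$ is the vector of observations above $B$ divided by $\sqrt v$. The terms are independent and identically distributed under $\mathbf P_\Pi$.

If $d=2$, their law does not depend on $S$ and has mean $mD_\nu\le mu$. By the law of large numbers, $\log\ell\le x+o_P(L)$.

If $d\ge3$, then $\xi_B\ge-q$, $\mathbf E_0\xi_B=0$, and

$$N\mathbf E_0\xi_B^2=2Nq^2m^{d-1}D_\nu=(2+o(1))x.$$

For $\xi\ge-q$ we have the elementary inequalities

$$(1+\xi)\log(1+\xi)\le\xi+\frac{\xi^2}{2(1-q)},\qquad(1+\xi)\log^2(1+\xi)\le\xi^2.$$

They give $\mathbf E_\Pi\log\ell\le(1+o(1))x$ and $\mathbf{Var}_\Pi\log\ell\le(2+o(1))x$. So again $\log\ell\le x+o_P(L)$.

As $x=p_1L/2$ and $p_1<p_2$, the second part of (6.1) follows. It remains to let $\eta\downarrow0$ and $p_1\uparrow(1-\beta)p$. The function $C_d(\cdot)$ is continuous by (4.4) and Proposition 4.1. $\square$

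Every member of $\mathfrak F_p$ belongs, for small $\varepsilon$, to all the sets $\mathfrak G(S)$ with $\beta=0$ and a suitable $M_0$. By (5.1), $f^*_\varepsilon\in\mathfrak F_p$. Theorems 5.1 and 6.1 therefore yield the following.

**Corollary 6.1.** *The estimator $f^*_\varepsilon$ is adaptively minimax over coordinate majorants, and*

$$\sup_{f\in\mathcal A(S)}\big(\mathbf E_f|f^*_\varepsilon(\mathbf x)-f(\mathbf x)|^p\big)^{2/p}=(1+o(1))\,C_d(p)\,\varepsilon^2S\log^{d/2}S.$$

*Its oblique counterpart is adaptively rate minimax, with squared error of order $\varepsilon^2S^{2d/(d+1)}\log^{1/(d+1)}S$.*
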